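# Exact thresholds and worst-case rate bounds for an event-triggered gradient estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the event-triggered gradient estimator for sensor fusion of Méndez-Castillo et al. (2026), with noise-free measurements and bounded, Lipschitz, jointly persistently exciting regressors. We give a closed-form condition on the thresholds that is necessary and sufficient for a positive worst-case convergence rate. The worst case is taken over all such regressors with given constants and arbitrary output dimensions. The condition does not involve the gain. When it holds, the rate stays bounded away from zero as the gain tends to infinity, which can fail under continuous communication. We also determine the worst-case rate for every gain and network size, up to a factor depending only on the number $n$ of parameters. This last result assumes $n\ge4$, sensors with equal constants, thresholds summing to at most half the mean excitation level, and an excitation level that is small and a Lipschitz bound that is large relative to the amplitude bound.

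## 1. Introduction

The gradient algorithm is a basic tool for identifying the parameters of a linear regression online. It converges exponentially when the regressor is bounded and persistently exciting (Anderson, 1977; Sastry and Bodson, 1989). A strict Lyapunov function for it was constructed by Rueda-Escobedo and Moreno (2021).

Raising the gain $\gamma$ does not make the algorithm arbitrarily fast. Chitour, Mason and Prandi (2020) found the order of its worst-case rate in each fixed dimension $n\ge2$, and that rate decreases like $1/\gamma$ at high gain. Schemes such as regressor extension and mixing avoid the slowdown by adding dynamics to the estimator (Ortega et al., 2019).

In a sensor network, transmissions also have a cost. Send-on-delta rules reduce it by reporting a signal only after it has changed by a set amount (Miśkowicz, 2006). Level-triggered sampling of this kind has been applied to decentralized regression (Yılmaz, Moustakides and Wang, 2013).

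The closest work to ours is Méndez-Castillo et al. (2026), cited below as [MC]. There, $N$ sensors apply such a rule to their regressors and a fusion node runs the gradient algorithm on the held data. Let $m$ and $T$ be the excitation level and window, and let $\bar b$ bound the aggregate regressor. The main theorem of [MC] gives global exponential stability when the thresholds satisfy

$$
\Delta_i\le \frac{m}{N\,(2T+2\gamma T^2\bar b^2+\gamma^2T^4\bar b^6/m)}. \tag{1}
$$

At high gain, these thresholds are $O(\gamma^{-2})$ and the certified rate is $O(\gamma^{-1})$. The authors observe convergence far outside (1) and leave a tighter analysis open.

We keep their algorithm unchanged and contribute the following.

- We replace (1) by a gain-independent condition that is exact for the class of regressors with given excitation, amplitude and Lipschitz constants and arbitrary output dimensions (Theorem 1). It holds whenever $\sum_i\Delta_i\le m/T$.
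- Under this condition, we prove a convergence rate that does not vanish as $\gamma\to\infty$ (Theorem 2).
- For $n\ge4$, sensors with equal constants, and data in the range (7) below, we show that this rate is optimal up to a factor depending only on $n$ (Theorem 3). At high gain, the cost of asynchronous transmissions is then the smaller of $N$ and a logarithm of the gain.

Stability under $\sum_i\Delta_i<m/T$ follows from the standard robustness of persistent excitation. The exact boundary, the gain-uniform rate and the matching examples need further arguments, whose borrowed ingredients are credited where they are used.

## 2. Problem Statement

Sensor $i\in\{1,\dots,N\}$ observes $y_i(t)=C_i(t)\theta$, where $C_i(t)\in\mathbb R^{p_i\times n}$ and $\theta\in\mathbb R^n$ is unknown. Let $C$ be the matrix obtained by stacking the $C_i$, and put $M_i=C_i^\top C_i$. Each sensor occasionally sends $(C_i,y_i)$ to a fusion node, which maintains an estimate $\hat\theta$. We ask which triggering thresholds guarantee exponential decay of the error $x=\hat\theta-\theta$, and at what rate.

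We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $e_j$ for the coordinate vectors. The notation $X\lesssim Y$ means that $X$ is at most a universal constant times $Y$.

## 3. Main results

The algorithm of [MC] is

$$
\begin{aligned}
&\tau^i_0=0,\qquad \tau^i_{k+1}=\inf\{t>\tau_k^i:\ \|M_i(t)-M_i(\tau_k^i)\|\ge\Delta_i\},\\
&\tilde C_i(t)=C_i(\tau_k^i),\quad \tilde y_i(t)=y_i(\tau_k^i)\qquad\text{for }t\in[\tau_k^i,\tau_{k+1}^i),\\
&\dot{\hat\theta}=-\gamma\,\tilde C^\top(\tilde C\hat\theta-\tilde y),
\end{aligned}\tag{2}
$$

where $\gamma>0$ and $\tilde C,\tilde y$ are the stacked held signals. The trigger is printed with a supremum in [MC], but the proofs there use the first crossing, as in (2).

**Assumption 1.** There are positive constants $m,T,b_i,c_i$ such that each $C_i$ is $c_i$-Lipschitz with $\|C_i\|\le b_i$ on $[-T,\infty)$, and

$$
\int_{t-T}^tC(s)^\top C(s)\,ds\succeq mI_n\qquad\text{for all }t\ge0 .
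$$

These are the hypotheses of [MC], with the derivative bound in Lipschitz form and the bounds imposed wherever the excitation integral uses the regressor. We take $0<\Delta_i<b_i^2$ throughout. For any positive thresholds this can be arranged by enlarging $b_i$. Define

$$
b^2=\sum_ib_i^2,\quad c^2=\sum_ic_i^2,\quad \Delta=\sum_i\Delta_i,\quad h_i=\frac{\Delta_i}{2b_ic_i},\quad h=\min_ih_i .
$$

Then $2h\le\min_i b_i/c_i\le b/c$.

If $x(t)=\Phi(t)x(0)$, the *decay rate* is $-\limsup_{t\to\infty}t^{-1}\log\|\Phi(t)\|$. For fixed gain, thresholds and constants in Assumption 1, the *worst-case rate* $\alpha_n^*$ is its infimum over all admissible regressors with $n$ columns and any numbers $p_i$ of rows.

Set

$$
a_i=\min\Big\{\frac T2,\frac{\sqrt{\Delta_i}}{c_i}\Big\},\qquad 
\ell_i=\int_{-T/2}^{T/2}(\Delta_i-c_i^2s^2)_+\,ds=2a_i\Delta_i-\tfrac23c_i^2a_i^3 .
$$

Label the sensors so that $\ell_1\le\dots\le\ell_N$, and let

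$$
m^*=\min_{1\le k\le N}\Big\{T\sum_{j<k}b_j^2+T\sum_{j\ge k}\Delta_j-\ell_k\Big\}. \tag{3}
$$

Since $0<\ell_i<T\Delta_i$, we have $0<m^*<T\Delta$.

**Theorem 1.** *For every $n\ge1$ and $\gamma>0$,*

$$
\alpha_n^*>0\quad\Longleftrightarrow\quad m>m^* .
$$

*If $m>m^*$, then $x=0$ is uniformly globally exponentially stable for every regressor satisfying Assumption 1. If $m<m^*$, there is a smooth regressor satisfying Assumption 1, with $p_i=n$, for which every nonzero initial error becomes a nonzero constant in finite time.*

**Corollary 1.** *Under Assumption 1, the condition $\Delta\le m/T$ gives global exponential stability for every gain. Conversely, fix any $n$, any $p_i\ge1$ and any thresholds with $\Delta>m/T$. Then $x=0$ fails to be attractive for some regressor satisfying Assumption 1 with the same $m,T$ and suitable $b_i,c_i$.*

Condition (1) implies $\Delta<m/(2T)$, so the corollary already contains the main theorem of [MC]. The next result quantifies the convergence.

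**Theorem 2.** *Let Assumption 1 hold with $m>m^*$. Take*

$$
(\tilde T,\tilde m)=\Big(2T,\ \tfrac12(\sqrt m-\sqrt{m^*})^2\Big),
\quad\text{or, if }\Delta<m/T,\quad(\tilde T,\tilde m)=(T,\ m-T\Delta). \tag{4}
$$

*There is a constant $\Gamma_n\lesssim n^2\log(n+1)$, depending only on $n$, such that with*

$$
K=\min\Big\{\frac{\gamma b^2\tilde T}{2},\ \ 1+\sum_i\Big\lceil\frac{\tilde T}{h_i}\Big\rceil,\ \ \Gamma_n\frac{\tilde T+b/c}{h}\log(e+\gamma c^2h^3)\Big\} \tag{5}
$$

*every solution satisfies, for $t\ge s\ge0$,*

$$
|x(t)|\le\sqrt e\;e^{-\alpha(t-s)}|x(s)|,\qquad 
\alpha=\frac{\gamma\tilde m}{2\tilde T\,(1+2\gamma b^2\tilde TK)} . \tag{6}
$$

The second entry of (5) does not depend on $\gamma$, so $\alpha$ has a positive limit as $\gamma\to\infty$. The third entry involves the event frequency of a single sensor instead of the total over the network.

**Theorem 3.** *Let $n\ge4$, $b_i=b/\sqrt N$, $c_i=c/\sqrt N$ and $\Delta_i=\Delta/N$, so that $h=\Delta/(2bc)$. Suppose that*

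$$
\Delta\le\frac m{2T},\qquad m\le2^{-11}Tb^2,\qquad cT\ge64\,b. \tag{7}
$$

*Then, for all $N\ge1$ and $\gamma>0$, we have $\bar\alpha/\Gamma_n\lesssim\alpha_n^*\lesssim\bar\alpha$, where*

$$
\bar\alpha=\frac mT\min\Big\{\gamma,\ \frac1{b^2T^2}\Big(\frac1{\gamma b^2}+\frac h\Lambda\Big)\Big\},\qquad
\Lambda=\min\{N,\ \log(e+\gamma c^2h^3)\}.
$$

As $\gamma\to\infty$, $\bar\alpha$ tends to $m\Delta/(2Nb^3cT^3)$. Thus, within (7), the order of the worst-case rate at high gain grows linearly with the threshold.

## 4. Convergence analysis

Put $A=\tilde C^\top\tilde C=\sum_i\tilde C_i^\top\tilde C_i$. The first lemma collects elementary facts, essentially contained in [MC].

**Lemma 1.** *Consecutive events of sensor $i$ are at least $h_i$ apart. For $t\ge0$,*

$$
\|M_i-\tilde C_i^\top\tilde C_i\|<\Delta_i,\qquad 0\preceq A\preceq b^2I_n,\qquad \dot x=-\gamma Ax .
$$

*Proof.* The function $M_i$ is $2b_ic_i$-Lipschitz, which gives the spacing. The other claims follow from the trigger, from $\|\tilde C_i\|\le b_i$ and from $\tilde y=\tilde C\theta$. ∎

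We next show that the held regressor is exciting. The main step is to apply Assumption 1 around a past event, where the true regressor is close to the held one.

**Lemma 2.** *Under the hypotheses of Theorem 2, $\int_t^{t+\tilde T}A\succeq\tilde mI_n$ for all $t\ge0$.*

*Proof.* For the second pair in (4), integrate $A\succeq C^\top C-\Delta I_n$. This uses the regressor only at nonnegative times.

For the first pair, fix a unit vector $v$ and a time $t_0\ge0$. Put $u_i=|C_iv|$ and $\tilde u_i=|\tilde C_iv|$. Let $\tau_i$ be the last event of sensor $i$ in $[0,t_0]$, and let $k$ attain the minimum in (3). Define

$$
\sigma=\max_{i\ge k}(\tau_i-a_i)\in[-T/2,\,t_0],
$$

and let $j\ge k$ attain this maximum. Set

$$
w_i(s)=\max\{\tilde u_i(t_0),\ \tilde u_i(\max\{s,t_0\})\},\qquad
f_i(s)=\begin{cases}b_i,&i<k,\\ \min\{c_i|s-\tau_i|,\sqrt{\Delta_i}\},&i\ge k.\end{cases}
$$

We claim that $u_i\le w_i+f_i$ on $[\sigma,\sigma+T]$. This is clear for $i<k$. For $i\ge k$, the Lipschitz bound gives $u_i(s)\le\tilde u_i(t_0)+c_i|s-\tau_i|$, which settles the case $c_i|s-\tau_i|\le\sqrt{\Delta_i}$. In the other case, $s\ge\tau_i-a_i$ forces $s>\tau_i$. Then $\tilde u_i(s)\le w_i(s)$, and Lemma 1 gives $u_i(s)\le\tilde u_i(s)+\sqrt{\Delta_i}$. This proves the claim.

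The window $[\sigma,\sigma+T]$ contains $[\tau_j-a_j,\tau_j+a_j]$. Hence

$$
\int_\sigma^{\sigma+T}f_j^2\le T\Delta_j-\ell_j\le T\Delta_j-\ell_k,
\qquad\text{and so}\qquad \sum_i\int_\sigma^{\sigma+T}f_i^2\le m^* .
$$

Since $\sum_i\int_\sigma^{\sigma+T}u_i^2\ge m$, Minkowski's inequality yields

$$
(\sqrt m-\sqrt{m^*})^2\le\sum_i\int_\sigma^{\sigma+T}w_i^2\le T\,v^\top A(t_0)v+\int_{t_0}^{t_0+T}v^\top Av .
$$

The average of the right side over $t_0\in[t,t+T]$ is at most $2\int_t^{t+2T}v^\top Av$. ∎

To turn excitation into decay, we bound the distance travelled by $x$ in terms of the decrease of $|x|^2$. Inequalities of this type are familiar for products of projections (Kirchheim, Kopecká and Müller, 2009; Badea, Grivaux and Müller, 2010).

In Lemmas 3–5, all intervals have the form $\mathcal I=[s,t)\subset[0,\infty)$. Put

$$
D_{\mathcal I}=|x(s)|^2-|x(t)|^2=2\gamma\int_{\mathcal I}x^\top Ax .
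$$

Say that $\mathcal I$ *has weight $w$* if $|x(t')-x(s')|^2\le wD_{\mathcal I}$ for every solution and all $s',t'\in[s,t]$. By the Cauchy–Schwarz inequality, an interval partitioned into pieces of weights $w_j$ has weight $\sum_jw_j$.

**Lemma 3.**

*(a) Every interval $\mathcal I$ has weight $\gamma b^2|\mathcal I|/2$.*

*(b) If $A$ is constant on $\mathcal I$, then $\mathcal I$ has weight $1$.*

*(c) If $B\preceq A\preceq6B+\lambda I_n$ on $\mathcal I$, with constant $B\succeq0$ and $\lambda>0$, then $\mathcal I$ has weight $6+4\gamma\lambda|\mathcal I|$.*

*Proof.* Part (a) follows from $|\dot x|^2\le\gamma^2b^2x^\top Ax$ and Cauchy–Schwarz. For (b), diagonalize $A$ and use $(1-e^{-u})^2\le1-e^{-2u}$ for $u\ge0$.

For (c), work in an orthonormal eigenbasis of $B$, with eigenvalues $\beta_j$. Define

$$
U_j=\gamma\beta_j\int_{\mathcal I}x_j^2,\qquad W_j=\frac1{\gamma(6\beta_j+\lambda)}\int_{\mathcal I}\dot x_j^2 .
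$$

We have $B\preceq A$ and $A(6B+\lambda I_n)^{-1}A\preceq A$. Therefore $\sum U_j\le D_{\mathcal I}/2$ and $\sum W_j\le D_{\mathcal I}/2$.

Let $d_j=x_j(t')-x_j(s')$. If $\beta_j<\lambda$, Cauchy–Schwarz gives $d_j^2\le7\gamma\lambda|\mathcal I|W_j$. If $\beta_j\ge\lambda$, the scalar inequality $(u-v)^2\le2\big|u|u|-v|v|\big|$ gives

$$
d_j^2\le4\int_{\mathcal I}|x_j\dot x_j|\le4\sqrt{7U_jW_j}.
$$

Summing over $j$, we obtain $\sum d_j^2\le(2\sqrt7+\tfrac72\gamma\lambda|\mathcal I|)D_{\mathcal I}$. ∎

Part (c) allows many events to be treated as one. To group them, we adapt the determinant-doubling device of Abbasi-Yadkori, Pál and Szepesvári (2011).

**Lemma 4.** *On an interval $\mathcal I$, let $G$ be a finite sum of positive semidefinite, right-continuous step functions, each with at most one jump. Suppose that $Q\preceq G+\lambda I_n\preceq\kappa Q$ on $\mathcal I$, with constant $Q\succ0$ and $\lambda>0$. Then $\mathcal I$ splits into at most $1+2n\log(1+8\kappa)$ intervals, on each of which $B\preceq G\preceq6B+\lambda I_n$ for some constant $B\succeq0$.*

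*Proof.* Write $G=G^++G^-$, where $G^+(t)$ is the sum of the terms that have jumped by time $t$. Then $G^+$ is nondecreasing and $G^-$ is nonincreasing in the semidefinite order. With $R=Q/8$, we have $R\preceq G^\pm+R\preceq(1+8\kappa)R$. Thus

$$
\Psi=\log\det(G^++R)-\log\det(G^-+R)
$$

is nondecreasing, and $|\Psi|\le n\log(1+8\kappa)$. Partition $\mathcal I$ into the level sets of $\lfloor\Psi+n\log(1+8\kappa)\rfloor$. Their number is at most the stated bound.

On each piece, both determinants vary by a factor less than $3$. If $0\prec X\preceq Y$ and $\det Y\le3\det X$, then $Y\preceq3X$, because the eigenvalues of $X^{-1}Y$ are all at least $1$. Let $B^+$ be the first value of $G^+$ on the piece and $B^-$ the last value of $G^-$. It follows that $B^\pm\preceq G^\pm\preceq3B^\pm+2R$. For $B=B^++B^-$ we get

$$
B\preceq G\preceq3B+\tfrac12Q\preceq3B+\tfrac12(G+\lambda I_n),
$$

and rearranging gives the claim. ∎

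**Lemma 5.** *Every interval $\mathcal W$ of length $\tilde T$ has the weight $K$ in (5).*

*Proof.* The first entry of (5) is Lemma 3(a). The second follows from Lemma 3(b), since sensor $i$ has at most $\lceil\tilde T/h_i\rceil$ events in $\mathcal W$.

For the third, choose $q\ge2$ with

$$
1+2n\log(1+3888q^2)\le q/2 .
$$

This is possible with $q\lesssim n\log(n+1)$. Call an interval *$s$-flat* if $Q\preceq A+c^2s^2I_n\preceq54Q$ on it for some constant $Q\succ0$. Let $P(s)$ be the least number of $s$-flat intervals that partition $\mathcal W$.

*Step 1: passing from scale $qs$ to scale $s$.* Let $\mathcal I$ be $qs$-flat with $|\mathcal I|\le s$, and put $\lambda=c^2s^2$. Define $\bar C$ on $\mathcal I$ in the same way as $\tilde C$, but ignoring all events of each sensor after its first one in $\mathcal I$. Then $\|\tilde C_i-\bar C_i\|\le c_is$, so $\|\tilde C-\bar C\|^2\le\lambda$. Hence $G=\bar C^\top\bar C$ satisfies

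$$
\tfrac13(A+\lambda I_n)\preceq G+\lambda I_n\preceq3(A+\lambda I_n).
$$

Flatness now gives $Q/(3q^2)\preceq G+\lambda I_n\preceq162Q$. By Lemma 4 with $\kappa=486q^2$, the interval $\mathcal I$ splits into at most $q/2$ pieces on which

$$
\tfrac13(B+\lambda I_n)\preceq A+\lambda I_n\preceq18(B+\lambda I_n).
$$

These pieces are $s$-flat. Refining a partition of $\mathcal W$ so that all lengths are at most $s$ adds at most $\tilde T/s$ intervals. Therefore

$$
P(s)\le\tfrac q2\big(P(qs)+\tilde T/s\big).
$$

*Step 2: solving the recursion.* Put $T_1=\tilde T+b/c$. For $s\ge b/c$ we have $P(s)=1$, so $P(s)\le qT_1/s$ on $[b/c,\,qb/c]$. The recursion extends this bound by induction to all $0<s\le qb/c$, and in particular to $s=h$. Thus $\mathcal W$ splits into at most $(q+1)T_1/h$ intervals that are $h$-flat and have length at most $h$.

*Step 3: the last scale.* On each of these intervals, every sensor has at most one event. Apply Lemma 4 with

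$$
G=A,\qquad\lambda=\min\{c^2h^2,\ 1/(\gamma h)\},\qquad\kappa=54\max\{1,\gamma c^2h^3\}.
$$

It produces at most $1+2n\log(1+8\kappa)\le16n\log(e+\gamma c^2h^3)$ pieces. Each has weight $10$ by Lemma 3(c). Adding the weights proves the lemma with $\Gamma_n=160n(q+1)$. ∎

### 4.1 Proof of Theorem 2

We use the classical comparison of a trajectory with its initial value (Sastry and Bodson, 1989), with Lemma 5 as the displacement bound. Let $\mathcal W=[t,t+\tilde T)$ and $D=D_{\mathcal W}$. By Lemmas 2 and 5,

$$
\begin{aligned}
\sqrt{\tilde m}\,|x(t)|
&\le\Big(\int_{\mathcal W}|\tilde C(s)x(s)|^2ds\Big)^{1/2}+\Big(\int_{\mathcal W}|\tilde C(s)(x(t)-x(s))|^2ds\Big)^{1/2}\\
&\le\sqrt{D/(2\gamma)}+b\sqrt{\tilde TKD}.
\end{aligned}
$$

Squaring gives $\tilde m|x(t)|^2\le(1/\gamma+2b^2\tilde TK)D$, that is, $D\ge2\alpha\tilde T|x(t)|^2$. It follows that $2\alpha\tilde T\le1$ and $|x(t+\tilde T)|\le e^{-\alpha\tilde T}|x(t)|$. Since $|x|$ is nonincreasing, iteration gives (6), with prefactor $e^{\alpha\tilde T}\le\sqrt e$. ∎

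### 4.2 Proof of Theorem 1 and Corollary 1

Theorem 2 covers the case $m>m^*$. For $m\le m^*$, take

$$
0<\rho\le1,\qquad 0\le\varepsilon<\min_i\min\{\Delta_i,\ b_i^2-\Delta_i\}.
$$

Let $C_i=u_iI_n$, where $u_i$ is continuous and piecewise affine, as follows.

1. It equals $\sqrt{\Delta_i+\varepsilon}$ up to time $T$.
2. It then rises with slope $c_i$ to $b_i$ and waits there.
3. It falls with slope $-c_i$, crossing zero at a time $s_i$, to the value $-\rho\sqrt{\Delta_i}$, which it keeps forever.

Choose $s_N<\dots<s_1$ so that all falls occur after all rises and each fall is more than $T$ away from every other rise or fall.

*Excitation.* On a window of length $T$ that ends before the first fall, $\int\sum_iu_i^2\ge T\Delta>m^*$. On any other window there is an index $k$ such that $u_j=b_j$ for $j<k$ and $u_j^2=\rho^2\Delta_j$ for $j>k$. At all times,

$$
u_k(t)^2\ge\rho^2\big(\Delta_k-(\Delta_k-c_k^2(t-s_k)^2)_+\big).
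$$

The integral of the positive part over a window of length $T$ is largest when the window is centered at $s_k$, where it equals $\ell_k$. Hence $\int\sum_iu_i^2\ge\rho^2m^*$ on every window.

*Events.* Each event changes the held value $\tilde u_i^2$ by $\pm\Delta_i$, so $\tilde u_i^2\in\varepsilon+\Delta_i\mathbb Z$. At time $s_i$, Lemma 1 gives $0\le\tilde u_i^2<\Delta_i$, and therefore $\tilde u_i^2=\varepsilon$. Afterwards $u_i^2\in[0,\rho^2\Delta_i]$. If $\rho<1$ or $\varepsilon>0$, no further event occurs, and $A=N\varepsilon I_n$ for $t\ge s_1$.

If $m=m^*$, take $\rho=1$ and $\varepsilon>0$. The decay rate $\gamma N\varepsilon$ is arbitrarily small, so $\alpha_n^*=0$.

If $m<m^*$, take $\varepsilon=0$ and $m/m^*<\rho^2<1$. Then $x$ is constant after $s_1$. It is nonzero when $x(0)\ne0$, because $\Phi(s_1)$ is invertible. Convolution with a narrow, even, smooth probability kernel preserves $u_i(0)$, the zero at $s_i$, the amplitude and Lipschitz bounds, the bound after $s_i$, and excitation at level $m$. So the example can be taken smooth. This proves Theorem 1.

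The first claim of Corollary 1 follows from $m^*<T\Delta$. For the second, it suffices to treat $p_i=1$, since zero rows can be appended. Choose $0<d_i<\Delta_i$ and $\varepsilon>0$ with $(T-3\varepsilon)\sum d_i\ge m$. Let $g$ be a $T$-periodic Lipschitz function with values in $[0,1]$, equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,T-\varepsilon]$. Set $C_i=\sqrt{d_i}\,g\,e_1^\top$.

During $[0,\varepsilon]$ modulo $T$, add to $C_1$ disjoint triangular pulses along $e_2^\top,\dots,e_n^\top$, each with squared $L^2$ norm $m$. The Gramian over a period is then diagonal and at least $mI_n$. By the argument on events above, the held value is zero at the end of each pulse. After time $0$, no event occurs outside the pulses. Hence $A(t)e_1=0$ for all $t$, and $x=0$ is not attractive. ∎

### 4.3 Proof of Theorem 3

For the lower bound, use the second pair in (4), so that $\tilde m\ge m/2$. Since $h\le b/c\le T$, (5) gives $K\lesssim\Gamma_nT\min\{\gamma b^2,\Lambda/h\}$. Then (6) gives $\alpha\gtrsim\bar\alpha/\Gamma_n$.

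For the upper bound we construct two regressors. Both turn the error through many small angles with little loss of norm. This is a classical effect for projections; see, for example, Kopecká and Müller (2014). Here it must be produced by the trigger in (2).

Put $\eta=2h$. A *schedule* assigns to each sensor times $(t_k)_{k\in\mathbb Z}$ and matrices $F_k\in\mathbb R^{3\times3}$ with

$$
t_0=0,\qquad t_{k+1}-t_k\ge\eta,\qquad\|F_k\|\le b,\qquad\|F_{k+1}-F_k\|\le ch .
$$

Let $S(t)$ be the average over the sensors of the matrices $F_k^\top F_k$, each held on its interval $[t_k,t_{k+1})$.

**Lemma 6.** *Suppose that $S$ is periodic with period at most $T$, and that its integral over one period is at least $2mI_3$. Then there is a regressor satisfying Assumption 1 for which the first three error coordinates obey $\dot x=-\gamma Sx$.*

*Proof.* For each sensor, let $F$ interpolate the $F_k$ linearly. Let $\chi$ interpolate linearly the values $b$ at even $k$ and $\sqrt{b^2-\Delta}$ at odd $k$. Define

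$$
C_i=N^{-1/2}\operatorname{diag}(F,\ \chi I_{n-3}).
$$

The amplitude and Lipschitz bounds hold, since $b-\sqrt{b^2-\Delta}\le\Delta/b=c\eta$.

For $t_k\le t<t_{k+1}$ we have $\|F(t)^\top F(t)-F_k^\top F_k\|<2bch=\Delta$. Also, $|\chi(t)^2-\chi(t_k)^2|$ first reaches $\Delta$ at $t_{k+1}$. So the events are exactly the $t_k$ with $k\ge0$.

On any window of length $T$, the two diagonal blocks of the Gramian are at least $(2m-T\Delta)I_3$ and $T(b^2-\Delta)I_{n-3}$. Both coefficients are at least $m$ by (7). ∎

Write $z(\psi)=(\cos\psi,\sin\psi,0)^\top$ and $\Pi(\psi)=I_3-z(\psi)z(\psi)^\top$.

**Lemma 7.** *Let $\psi_0=0$, $\psi_k\in[0,\vartheta]$ and $|\psi_k-\psi_{k-1}|\le\delta$, where $\vartheta\le1/2$. For $g>0$, put $x_0=e_1$ and $x_k=e^{-g\Pi(\psi_k)}x_{k-1}$. Then the angle between $x_k$ and $z(\psi_k)$ is at most $2\delta/g$, and*

$$
\log\frac{|x_{k-1}|}{|x_k|}\le\min\{g\vartheta^2,\ \delta^2(1+4/g)\}.
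$$

*Proof.* Step $k$ runs $\dot x=-\Pi(\psi_k)x$ for time $g$, and $x$ stays in the plane $e_3^\perp$. The signed angle $\phi$ from $z(\psi_k)$ to $x$ satisfies

$$
\dot\phi=-\sin\phi\cos\phi,\qquad \tfrac d{dt}\log|x|=-\sin^2\phi .
$$

The polar angle of $x$ moves toward $\psi_k$, so it stays in $[0,\vartheta]$. Thus $|\phi|\le\vartheta$, which gives the bound $g\vartheta^2$.

Since $|\phi|\le1/2$, it decays at exponential rate at least $1/2$ during a step. By induction, it is at most $\bar\phi=\delta/(1-e^{-g/2})$ at the start of each step. At the end it is at most $\bar\phi e^{-g/2}\le2\delta/g$. The logarithmic loss in a step is at most

$$
\bar\phi^2(1-e^{-g})=\delta^2\coth(g/4)\le\delta^2(1+4/g).\qquad∎
$$

The next lemma makes $r$ small turns in bounded time, although every matrix that is switched on must stay on for a full time unit. Each new matrix dominates the earlier ones, and the third coordinate gives them a common null vector near the final state.

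**Lemma 8.** *Let $r\ge2^{10}$ be an integer and $0<r\delta\le1/2$. There are matrices $0\preceq S_j\preceq14\cdot3^rI_3$ and intervals $\mathcal I_j\subset[1,3)$ of length at least $1$, for $j=0,\dots,r$, such that the solution of*

$$
\dot x=-\sum_{j=0}^r\mathbf 1_{\mathcal I_j}(t)S_jx,\qquad x(0)=e_1,
$$

*satisfies $|x(4)|\ge e^{-60r\delta^2}$, and the angle $\omega$ between $x(4)$ and $e_1$ lies in $[r\delta/2,\,2r\delta]$.*

*Proof. Step 1: a planar reference trajectory.* Let $E=I_3-e_3e_3^\top$ and $\nu_j=z(j\delta+\pi/2)$. Set

$$
H_0=0,\qquad H_j=3^j(\nu_j\nu_j^\top+\delta^2E)\quad(1\le j\le r).
$$

The inequality $(\nu_{j-1}^\top v)^2\le2(\nu_j^\top v)^2+2\delta^2|Ev|^2$ shows that $H_{j-1}\preceq H_j$.

Define times by $t_{r+1}=2$ and $t_{j+1}-t_j=3^{-j}$, so that $t_1>3/2$. Let $H(t)=H_j$ on $[t_j,t_{j+1})$ and $H(t)=0$ before $t_1$. Let $\bar x$ solve $\dot{\bar x}=-H\bar x$ with $\bar x(0)=e_1$, and put $\xi=\bar x(2)$.

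Then $\xi=e^{-r\delta^2}x_r$, where $x_r$ is given by Lemma 7 with $g=1$ and $\psi_j=j\delta$. So $e^{-6r\delta^2}\le|\xi|\le1$, and the angle between $\xi$ and $z(r\delta)$ is at most $2\delta$. Consequently,

$$
\int_0^2\bar x^\top H\bar x\le6r\delta^2,\qquad|\xi-z(r\delta)|\le5\delta,\qquad\xi^\top H_r\xi\le5\cdot3^r\delta^2. \tag{8}
$$

*Step 2: the matrices.* Let $L=E-\delta^{-1}\xi e_3^\top$ and $\xi'=\xi+\delta e_3$. Then $L\bar x=\bar x$ and $L\xi'=0$. By (8),

$$
\|L^\top H_rL\|\le2\|H_r\|+2\delta^{-2}\xi^\top H_r\xi\le14\cdot3^r=:\mu .
$$

Take $S_0=\mu e_3e_3^\top$ and $\mathcal I_0=[1,2)$. For $j\ge1$, take $S_j=L^\top(H_j-H_{j-1})L$ and $\mathcal I_j=[t_j,3)$.

*Step 3: the interval $[1,2)$.* Here $\dot x=-Vx$ with $V=L^\top HL+S_0$. We have $V\bar x=H\bar x+fe_3$, where $f=e_3^\top L^\top HL\bar x$. Cauchy–Schwarz gives $f^2\le\mu\,\bar x^\top H\bar x$. The difference $d=x-\bar x$ satisfies $d(1)=0$ and $\dot d=-Vd-fe_3$. Thus

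$$
\tfrac d{dt}|d|^2\le-2d^\top Vd+\mu d_3^2+f^2/\mu\le-d^\top Vd+\bar x^\top H\bar x .
$$

By (8), $|d(2)|^2+\int_1^2d^\top Vd\le6r\delta^2$. Since $\bar x^\top V\bar x=\bar x^\top H\bar x$,

$$
1-|x(2)|^2=2\int_1^2x^\top Vx\le4\int_1^2\big(d^\top Vd+\bar x^\top H\bar x\big)\le48r\delta^2 .
$$

*Step 4: after time $2$.* The system matrix now annihilates $\xi'$. So $|x-\xi'|$ is nonincreasing and $|x|^2-|x-\xi'|^2$ is constant. Using $|x(2)-\xi'|\le(\sqrt{6r}+1)\delta$ and (8), we obtain

$$
1-|x(4)|^2\le60r\delta^2\le\tfrac12,\qquad|x(4)-z(r\delta)|\le10\sqrt r\,\delta<1 .
$$

The first inequality gives the bound on $|x(4)|$. By the second, the angle between $x(4)$ and $z(r\delta)$ is at most $16\sqrt r\,\delta\le r\delta/2$, which gives the bound on $\omega$. ∎

We now build the two schedules. Set

$$
\vartheta^2=\frac{512\,m}{Tb^2},\qquad J=\Big\lfloor\frac T{16\eta}\Big\rfloor .
$$

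By (7) and $\eta\le b/c$, we have $\vartheta\le1/2$, $J\eta\ge T/32$ and $b/J\le ch$. Both schedules have period $16J\eta\in[T/2,T]$, made of four phases of length $4J\eta$.

In each period, $S$ will equal $b^2\Pi(0)$ for a time at least $2J\eta$. It will also equal $b^2\Pi(\psi)$ for a time at least $2J\eta$, for some $\psi\in[\vartheta/2,2\vartheta]$. Its integral over a period is therefore at least

$$
2J\eta\,b^2(1-\cos\psi)I_3\succeq\frac{Tb^2\vartheta^2}{256}I_3=2mI_3,
$$

so Lemma 6 applies.

*Synchronous schedule.* Every sensor holds $b\Pi(\psi_k)$ on $[(k-1)\eta,k\eta)$. In the four phases, $\psi_k$ stays at $0$, increases to $\vartheta$, stays at $\vartheta$ and returns to $0$. Its steps have size $\delta=\vartheta/(4J)$, so consecutive matrices differ by at most $b\delta\le ch$. Lemma 7 with $g=\gamma b^2\eta$ gives

$$
\alpha_n^*\le\frac1\eta\min\{g\vartheta^2,\ \delta^2(1+4/g)\}
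\lesssim\frac mT\min\Big\{\gamma,\ \frac1{b^2T^2}\Big(\frac1{\gamma b^2}+h\Big)\Big\}. \tag{9}
$$

This proves the upper bound when $\Lambda<2^{11}$.

*Asynchronous schedule.* Suppose that $\Lambda\ge2^{11}$. Put $r=\lfloor\Lambda/2\rfloor$ and $\delta=\vartheta/(Jr)$, and take $S_j,\mathcal I_j,\omega$ from Lemma 8. Then

$$
r+1\le N,\qquad\gamma c^2h^3\ge e^{2r}-e\ge14(r+1)3^r,\qquad J\omega\in[\vartheta/2,2\vartheta].
$$

Form $r+1$ disjoint groups of $N'=\lfloor N/(r+1)\rfloor\ge N/(2(r+1))$ sensors. A *block* is a time interval of length $4\eta$ in which the sensors of group $j$ hold

$$
F=\Big(\frac{N\,S_j}{N'\gamma\eta}\Big)^{1/2}
$$

during $\eta\mathcal I_j$, measured from the start of the block. They hold zero for the rest of the block, and the remaining sensors hold zero throughout. These jumps are admissible, because

$$
\|F\|^2\le\frac{14(r+1)3^r}{\gamma h}\le c^2h^2\le b^2 .
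$$

In the time unit $\eta$, a block realizes the system of Lemma 8. After conjugation by an orthogonal matrix, it carries any prescribed direction to any direction at angle $\omega$ from it.

The four phases are as follows.

1. At the times $k\eta$, $0\le k\le4J$, all sensors take the value $\min\{1,\,k/J,\,4-k/J\}\,b\Pi(0)$.
2. Then $J$ blocks carry the direction $z(0)$ successively to $z(\omega),\dots,z(J\omega)$.
3. Phase 1 is repeated with $\Pi(J\omega)$ in place of $\Pi(0)$.
4. Finally, $J$ blocks carry the direction back to $z(0)$.

All events of a block are at least $\eta$ away from its endpoints, and $b/J\le ch$. So this is a valid schedule.

The solution starting at $e_1$ is stationary in phases 1 and 3. After one period it is a positive multiple of $e_1$, with logarithmic loss at most $2J\cdot60r\delta^2=120\vartheta^2/(Jr)$. Hence

$$
\alpha_n^*\le\frac{240\,\vartheta^2}{TJr}\lesssim\frac mT\cdot\frac{h}{b^2T^2\Lambda}.
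$$

Together with the bound $\alpha_n^*\lesssim\gamma m/T$ from (9), this gives $\alpha_n^*\lesssim\bar\alpha$. ∎

## 5. Numerical example

All values in this section come from closed-form expressions.

The example in [MC] has $N=3$, $T=5$, $m=19$, $\bar b=6.82$ and $\gamma=0.1$. Formula (1) evaluates to about $1.9\times10^{-4}$; the values printed in [MC] are of the same order. Corollary 1 permits $\Delta_i=19/15\approx1.27$ for every gain, which is more than 6000 times larger. It also shows that the threshold $2.8$ simulated in [MC] cannot be certified from $m$ and $T$ alone.

To see the effect of the gain, take $N=1$ and $C(t)=(\cos t,\ \sin t)$. Here $T=\pi$, $m=\pi/2$ and $b=c=1$. The condition of Theorem 1 reads $\pi\Delta-\frac43\Delta^{3/2}<\pi/2$. It holds for all $\Delta\le0.8$, whereas $m/T=0.5$.

Choose $\Delta=1/2$, so that events occur every $\pi/6$ time units. In the rotating frame, the error map between events has characteristic polynomial

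$$
\zeta^2-\tfrac{\sqrt3}2\big(1+e^{-\gamma\pi/6}\big)\zeta+e^{-\gamma\pi/6}.
$$

Under continuous communication, the system matrix in that frame has characteristic polynomial $\zeta^2+\gamma\zeta+1$. The resulting decay rates are:

| Gain $\gamma$ | 1 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|
| Continuous communication | 0.500 | 0.101 | 0.010 | 0 |
| Event-triggered, $\Delta=1/2$ | 0.500 | 0.278 | 0.275 | 0.275 |

In this example, triggering removes the high-gain slowdown that drives the continuous rate to zero.

## 6. Conclusion

For the estimator of [MC] with noise-free data, $m>m^*$ is the exact condition for a positive worst-case rate over the regressors of Assumption 1. The condition is independent of the gain, and the guaranteed rate has a positive high-gain limit. Under the hypotheses of Theorem 3, that rate has the correct order in the gain, the thresholds and the number of sensors.

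Two questions remain open. When $b_i$, $c_i$ and output dimensions $p_i<n$ are all prescribed, $m>m^*$ is still sufficient but may not be necessary. We also do not determine the order of the worst-case rate outside the hypotheses of Theorem 3, in particular near $m=m^*$.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Anderson, B.D.O. (1977). Exponential stability of linear equations arising in adaptive identification. *IEEE Transactions on Automatic Control*, 22, 83–88.

Badea, C., Grivaux, S., and Müller, V. (2010). The rate of convergence in the method of alternating projections. arXiv:1006.2047.

Chitour, Y., Mason, P., and Prandi, D. (2020). Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935.

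Kirchheim, B., Kopecká, E., and Müller, S. (2009). Do projections stay close together? *Journal of Mathematical Analysis and Applications*, 350, 859–871.

Kopecká, E. and Müller, V. (2014). A product of three projections. Preprint 29-2014, Institute of Mathematics, Czech Academy of Sciences.

[MC] Méndez-Castillo, A., Perez-Salesa, I., Aldana-López, R., Ramírez-Treviño, A., and Aragues, R. (2026). Event-triggered parameter estimator for sensor fusion. 23rd IFAC World Congress. arXiv:2607.09496.

Miśkowicz, M. (2006). Send-on-delta concept: an event-based data reporting strategy. *Sensors*, 6, 49–63.

Ortega, R., Aranovskiy, S., Pyrkin, A., Astolfi, A., and Bobtsov, A. (2019). New results on parameter estimation via dynamic regressor extension and mixing: continuous and discrete-time cases. arXiv:1908.05125.

Rueda-Escobedo, J.G. and Moreno, J.A. (2021). Strong Lyapunov functions for two classical problems in adaptive control. *Automatica*, 124, 109250.

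Sastry, S. and Bodson, M. (1989). *Adaptive Control: Stability, Convergence, and Robustness*. Prentice-Hall.

Yılmaz, Y., Moustakides, G.V., and Wang, X. (2013). Sequential and decentralized estimation of linear regression parameters in wireless sensor networks. arXiv:1301.5701.
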